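# The P₀-Property and the Convergence of Parallel Nonlinear Relaxation Methods for Complementarity Problems with Z-Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**—The parallel nonlinear multisplitting AOR method for a complementarity problem with a Z-function $F$ is known to converge if it starts at a feasible point, or if $F$ is a surjective M-function. We keep the monotonicity assumptions on the multisplitting and require instead that $F$ be a $P_0$-function. For parameters $0\le r\le1$ and $0<\omega<1$, every bounded run of the method then approaches the solution set, also in an asynchronous version with bounded delays. It converges to a single solution if $F$ is irreducible. Boundedness is automatic for starting vectors below a feasible point. It holds for all nonnegative starting vectors if the problem is strictly feasible and the scalar subproblems are solvable and equicontinuous. Among mappings that are feasible for every right-hand side, the $P_0$-property is also necessary for the residuals to vanish uniformly on bounded sets for every right-hand side. Examples show that underrelaxation and irreducibility cannot be omitted.

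**Keywords**—Nonlinear complementarity problem, Nonlinear multisplitting, Z-function, $P_0$-function, Asynchronous iteration.

## 1. INTRODUCTION

For a continuous mapping $F:\mathbb R^n_+\to\mathbb R^n$, the nonlinear complementarity problem (NCP) asks for a vector $x$ with

$$x\ge0,\qquad F(x)\ge0,\qquad x^TF(x)=0. \tag{1.1}$$

Relaxation methods for this problem with a Z-function go back to Moré [1] and Tamir [2]. Bai [3] combined them with nonlinear multisplittings [4] in the NMAOR$(r,\omega)$-method. For $0\le r\le1$ and $0<\omega\le1$, he proved that the iterates decrease to a solution if the starting vector is feasible [3, Theorem 1]. He also proved convergence from arbitrary starting vectors if $F$ is a surjective M-function [3, Theorem 3], in the manner of Rheinboldt [5]. Asynchronous forms of the underlying monotone argument are given in [6,7], and a local asynchronous theory for the NCP in [8].

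The monotone argument encloses the iterates between a lower and an upper sequence. It therefore cannot decide what happens when these two sequences tend to different solutions. The results known to us for that situation use further structure. Examples are a nonnegative matrix of spectral radius one [9], the dual of a convex network flow problem [10], a nonexpansive iteration map [11,12], or strong monotonicity of the dynamics [13]. The closest of these is the theorem of Tseng, Bertsekas and Tsitsiklis [12], which treats bounded delays for a class of maps that are nonexpansive in the maximum norm. Problems with general $P_0$-functions are usually handled by regularization, smoothing or interior-point methods [14].

In this paper we show that for Z-functions the $P_0$-property is enough. Under the assumptions of [3, Theorem 1] on the multisplitting, with strict underrelaxation and bounded delays, we prove the following.

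- The starting vector need only lie below a feasible point. The iterates then approach the solution set, uniformly in the starting vector and the schedule, provided $F$ is a $P_0$-function between the extreme solutions below that point (Theorem 1).
- If $F$ is a $P_0$-function on $\mathbb R^n_+$, every bounded run approaches the solution set, and it converges if $F$ is irreducible (Theorem 2). Strict feasibility, together with solvability and equicontinuity of the scalar subproblems, makes every run bounded (Theorem 3).
- If $F(x)\ge q$ has a nonnegative solution for every $q$, the $P_0$-property is necessary and sufficient for the residuals to vanish uniformly on bounded sets for all the mappings $F-q$ (Theorem 4).

The convergence statements of [3, Theorems 1 and 3] are the case of Theorem 1 in which the two extreme solutions coincide. Our hypotheses allow a continuum of solutions and iteration maps that are not nonexpansive in any norm.

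We borrow from monotone dynamics the standard devices of passing to limit orbits and taking their upper and lower envelopes; see [13,15]. The main new step is Lemma 6, which says that a bounded run with an infinite past must be constant.

## 2. THE NONLINEAR MULTISPLITTING AOR METHOD WITH DELAYS

Let $N=\{1,\dots,n\}$, let $e^m$ be the $m$th unit vector, and let $e=(1,\dots,1)^T$. The relations $\le$ and $<$, and all maxima, minima and suprema of vectors, are componentwise. We write $[z,w]=\{x: z\le x\le w\}$. The vector $y[m:t]$ is $y$ with its $m$th component replaced by $t$.

Let $J_1,\dots,J_\alpha$ be possibly overlapping sets that cover $N$. For each $i$, let $f^{(i)}:\mathbb R^n_+\times\mathbb R^n_+\to\mathbb R^n$ satisfy $f^{(i)}(x;x)=F(x)$.

**METHOD.** Fix an integer $B\ge0$, numbers $\delta>0$ and $\Omega\in(0,1]$, and starting vectors $x^{-B},\dots,x^0\in\mathbb R^n_+$. Step $p=0,1,2,\dots$ is as follows.

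Each processor $i$ in a set $\Lambda(p)\subseteq\{1,\dots,\alpha\}$ reads a vector $\xi$ with $\xi_j=x_j^{p-d_j}$. The delays $d_j\in\{0,\dots,B\}$ may depend on $p$ and $i$. The processor puts $\tilde x_j=\xi_j$ for $j\notin J_i$. For $m\in J_i$ in increasing order, it forms

$$\eta=(\tilde x_1,\dots,\tilde x_{m-1},\xi_m,\dots,\xi_n)^T$$

and computes the number $t=\hat x_m^{p,i}$ determined by

$$t\ge0,\qquad f^{(i)}_m(\xi;\eta[m:t])\ge0,\qquad t\,f^{(i)}_m(\xi;\eta[m:t])=0. \tag{2.1}$$

It then sets $\tilde x_m=rt+(1-r)\xi_m$, where $r\in[0,1]$ may depend on $p$, $i$ and $m$. The next iterate is

$$x_m^{p+1}=(1-\theta_m^p)\,x_m^p+\sum_i\theta_m^{p,i}\,\hat x_m^{p,i},\qquad \theta_m^p=\sum_i\theta_m^{p,i}. \tag{2.2}$$

The sums extend over the $i\in\Lambda(p)$ with $m\in J_i$, and the weights satisfy

$$\theta_m^{p,i}\ge0,\qquad \theta_m^p\le\Omega,\qquad \theta_m^p+\dots+\theta_m^{p+B}\ge\delta. \tag{2.3}$$

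The NMAOR$(r,\omega)$-method of [3], with $0\le r\le1$ and $0<\omega\le1$, is the following special case. We take $B=0$, let all processors work at every step, keep $r$ fixed, and put $\theta_m^{p,i}=\omega e_m^{(i)}$. Here $e_m^{(i)}\ge0$ are the multisplitting weights, which sum to one over $i$, and $\delta=\Omega=\omega$. In particular, the method includes

- the extrapolated multisplitting Jacobi method, for $r=0$;
- the extrapolated multisplitting Gauss–Seidel method, for $r=1$;
- the multisplitting SOR method, for $r=\omega$.

As in [9,12], the relaxation in (2.2) refers to the current value $x_m^p$.

We call an execution of the method a *run*, and the numbers $\hat x_m^{p,i}$ its *local solutions*. The *values* in coordinate $m$ are the $x_m^p$ and the $\hat x_m^{p,i}$. A run is *bounded* if its values are bounded. A *backward run* consists of iterates $x^p$, $p\le0$, linked by steps $p\le-1$ that obey the same rules.

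## 3. DEFINITIONS AND PRELIMINARY RESULTS

A mapping is *off-diagonally antitone*, or a *Z-function*, if its $m$th component is nonincreasing in every variable other than the $m$th. It is *strictly diagonally isotone* if its $m$th component is strictly increasing in the $m$th variable. Throughout the paper we assume the hypothesis of [3, Theorem 1].

**Assumption (A).** Each $f^{(i)}(x;y)$ is continuous, antitone in $x$, and off-diagonally antitone and strictly diagonally isotone in $y$.

Thus $F$ is a continuous Z-function. Problem (2.1) has at most one solution, and it has one if $f_m^{(i)}(\xi;\eta[m:t])\ge0$ for some $t\ge0$.

Following [16], $F$ is a *$P_0$-function* on a set $Q$ if for all $y\ne z$ in $Q$ there is an index $m$ with

$$y_m\ne z_m,\qquad (y_m-z_m)\bigl(F_m(y)-F_m(z)\bigr)\ge0 .$$

We call $F$ *irreducible* if the following holds: whenever $0\le z\le y$ and $I=\{j:z_j<y_j\}$ is neither empty nor $N$, we have $F_m(y)<F_m(z)$ for some $m\notin I$. This is the case if the digraph with an arc $j\to m$ whenever $F_m$ is strictly decreasing in $x_j$ is strongly connected.

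Put

$$D=\{x\ge0:F(x)\ge0\},\qquad D_-=\{x\ge0: F_m(x)\le0\text{ whenever }x_m>0\}.$$

Then $D$ is the feasible set, $0\in D_-$, and $S=D\cap D_-$ is the solution set of (1.1). The residual is $\operatorname{res}(x)=\|\min\{x,F(x)\}\|_\infty$.

The first lemma collects facts of a classical kind; compare [1,2,16].

**Lemma 1.**

(a) *Let $Q$ be $\mathbb R^n_+$ or an order interval in it, and let $F$ be a $P_0$-function on $Q$. If $y,z\in Q$ and $F_m(y)<F_m(z)$ whenever $y_m>z_m$, then $y\le z$.*

(b) *If $F$ is not a $P_0$-function on $\mathbb R^n_+$, there are $0\le z\le y$ with $z\ne y$ such that $F_m(y)<F_m(z)$ whenever $y_m>z_m$.*

(c) *Let $z\in D_-$, $w\in D$ and $z\le w$. Then $D\cap[z,w]$ has a least element $a$, and $D_-\cap[z,w]$ has a greatest element $b$. These are the least and the greatest solution in $[z,w]$.*

**Proof.** Let $I=\{m:y_m>z_m\}$ and $y'=\max\{y,z\}$. Then $y'$ differs from $z$ exactly on $I$, and $F_m(y')\le F_m(y)$ for $m\in I$. In (a), the pair $y',z$ would violate the $P_0$-property if $I\ne\emptyset$. In (b), label a violating pair $y,z$ so that $I\neq\emptyset$, and replace $y$ by $y'$.

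For (c), the set $D_-\cap[z,w]$ is nonempty, compact and closed under maxima, so it has a greatest element $b$. Suppose $F_m(b)<0$. Then $b_m<w_m$, since otherwise $F_m(b)\ge F_m(w)\ge0$. A small increase of $b_m$ keeps the vector in $D_-\cap[z,w]$, which is impossible. Hence $b\in S$.

Similarly, $D\cap[z,w]$ is closed under minima and has a least element $a$. If $a_m>0$ and $F_m(a)>0$, then $a_m>z_m$, and $a_m$ could be decreased. Hence $a\in S$. ∎

**Lemma 2.** *Let $t$ solve (2.1), and let $y,z\in\mathbb R^n_+$.*

(a) *Suppose $\xi,\eta\le y$. If $t>0$, then $f_m^{(i)}(y;y[m:t])\le0$. If $t>y_m$, then $F_m(y)<0$.*

(b) *Suppose $\xi,\eta\ge z$. If $t<z_m$, then $F_m(z)>0$.*

**Proof.** In (a), $t>0$ gives $f_m^{(i)}(y;y[m:t])\le f_m^{(i)}(\xi;\eta[m:t])=0$. In (b), $f_m^{(i)}(z;z[m:t])\ge f_m^{(i)}(\xi;\eta[m:t])\ge0$. Strict diagonal isotonicity gives the strict inequalities for $F_m$. ∎

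The next lemma turns the extreme values reached by a run into strict inequalities for $F$.

**Lemma 3.** *Consider the steps $p_0,\dots,p_1$ of a run or a backward run, and let $c\in\mathbb R^n_+$.*

(a) *Suppose $x^p\le c$ for $p_0-B\le p\le p_0$. Let $c'_m$ be the maximum of $c_m$ and the local solutions in coordinate $m$ computed in these steps. Then every neighbourhood of $c'$ contains a vector $y\in[c,c']$ with $F_m(y)<0$ whenever $y_m>c_m$.*

(b) *Suppose $x^p\ge c$ for $p_0-B\le p\le p_0$, and define $c'$ with minima instead. Then every neighbourhood of $c'$ contains a vector $z\in[c',c]$ with $F_m(z)>0$ whenever $z_m<c_m$.*

**Proof.** Let $Y$ be the set of $y\in[c,c']$ such that $F_m(y)<0$ whenever $y_m>c_m$. It contains $c$, and it is closed under maxima by the Z-property. Hence $g=\sup Y$ is a limit of elements of $Y$. It suffices to show that $g=c'$.

Otherwise some local solution in these steps exceeds the corresponding component of $g$. Order the computations by $p$, then $i$, then $m$, and let $t>g_m$ be the first such local solution. The components of its data $\xi,\eta$ are convex combinations of components of $x^{p_0-B},\dots,x^{p_0}$ and of earlier local solutions in these steps. Thus $\xi,\eta\le g$, and Lemma 2(a) gives $F_m(g)<0$.

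Choose $\tau\in(g_m,t]$ with $F_m(g[m:\tau])<0$. For $y\in Y$ close to $g$ we have $F_m(y[m:\tau])<0$, and $F_j(y[m:\tau])\le F_j(y)$ for $j\ne m$. Hence $y[m:\tau]\in Y$, contrary to $\tau>g_m$.

Part (b) follows by reversing the inequalities and using Lemma 2(b). ∎

We regard a backward run as the full record of its active sets, delays, parameters and values, and we use convergence of each entry. To *shift a run to the index $k$* means to renumber it so that $x^k$ becomes $x^0$, discarding everything later.

**Lemma 4.** *Fix $B,\delta,\Omega$ and a compact order interval $Q\subset\mathbb R^n_+$. The backward runs with values in $Q$ form a compact metrizable space on which shifts are continuous. If runs with values in $Q$ are shifted to indices $p_k\to\infty$, a subsequence converges to a backward run with values in $Q$.*

**Proof.** Each entry ranges over a finite set or a compact interval. By continuity of the $f^{(i)}$, all rules of the method are preserved in the limit. A diagonal argument gives both assertions. ∎

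For a bounded backward run, let $v_m$ and $u_m$ be the infimum and supremum of all values in coordinate $m$. We call $v,u$ its *envelopes*. Let $\underline x=\inf_p x^p$ and $\overline x=\sup_p x^p$, so that $v\le\underline x\le\overline x\le u$.

**Lemma 5.** *For a bounded backward run, $v_m$ and $u_m$ are the infimum and supremum of the local solutions in coordinate $m$. For each $m$ there are processors $i,i'$ such that*

$$f_m^{(i)}(\overline x;\,u_1,\dots,u_m,\overline x_{m+1},\dots,\overline x_n)\le0\quad\text{if }u_m>0, \tag{3.1}$$

$$f_m^{(i')}(\underline x;\,v_1,\dots,v_m,\underline x_{m+1},\dots,\underline x_n)\ge0. \tag{3.2}$$

*In particular, $u\in D_-$ and $v\in D$.*

**Proof.** By (2.2), $x_m^p$ is a convex combination of $x_m^{p-k}$ and of local solutions. By (2.3), the weight of $x_m^{p-k}$ tends to zero as $k\to\infty$. This proves the first assertion.

Take local solutions in coordinate $m$ that tend to $u_m$ and come from a single processor $i$. Their data satisfy $\xi\le\overline x$, $\eta_j\le u_j$ for $j<m$, and $\eta_j\le\overline x_j$ for $j>m$. If $u_m>0$, the second relation in (2.1) is eventually an equality. Assumption (A) and passage to the limit give (3.1). The proof of (3.2) is the same, using the inequality in (2.1).

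Finally, $F_m(u)$ is at most the left side of (3.1), and $F_m(v)$ is at least the left side of (3.2). ∎

**Lemma 6.** *Let $\Omega<1$. If a bounded backward run has envelopes $v,u$ and $F$ is a $P_0$-function on $[v,u]$, then $v=u\in S$.*

**Proof.** Call the backward run $R$, and let $\mathcal H$ be the closure of the set of its shifts. By Lemma 4, $\mathcal H$ is compact and invariant under shifts. Choose $R'\in\mathcal H$ for which the number of coordinates $m$ with $x_m^p$ independent of $p$ is largest. Let $v',u'$ be the envelopes of $R'$, so that $[v',u']\subseteq[v,u]$. In Steps 1 and 2, $\underline x$ and $\overline x$ refer to $R'$, and $I=\{m:v'_m<u'_m\}$.

*Step 1. For every $m\in I$, either $\overline x_m<u'_m$ or $\underline x_m>v'_m$.*

Suppose $\overline x_m=u'_m$ and $\underline x_m=v'_m$. Then $x_m^p$ is not constant in $R'$. Shift $R'$ to indices $p_k$ with $x_m^{p_k}\to u'_m$, and pass to a limit $R''\in\mathcal H$. In $R''$ we have $x_m^0=u'_m$, and all values in coordinate $m$ are at most $u'_m$. By (2.2), its iterates satisfy

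$$u'_m-x_m^{p+1}\ge(1-\Omega)(u'_m-x_m^p)\ge0 .$$

Since $\Omega<1$, it follows that $x_m^p=u'_m$ for all $p\le0$. Every coordinate whose iterates are constant in $R'$ has constant iterates in $R''$. This contradicts the choice of $R'$.

*Step 2. The set $I$ is empty.*

Suppose not. Let $I_+=\{m\in I:\overline x_m<u'_m\}$ and $I_-=I\setminus I_+$. By Step 1, we can take numbers $\varepsilon_m$ with

$$0<\varepsilon_m<u'_m-\overline x_m\quad(m\in I_+),\qquad 0<\varepsilon_m<\underline x_m-v'_m\quad(m\in I_-).$$

Define

$$y=u'-\sum_{m\in I_+}\varepsilon_me^m,\qquad z=v'+\sum_{m\in I_-}\varepsilon_me^m .$$

Then $v'\le z\le\underline x\le\overline x\le y\le u'$, and $y_m>z_m$ exactly for $m\in I$. For $m\in I$ we have $u'_m>0$. With the processors from Lemma 5, Assumption (A) gives

$$F_m(y)\le\varphi_m:=f_m^{(i)}(\overline x;\,y_1,\dots,y_m,\overline x_{m+1},\dots,\overline x_n),$$

$$F_m(z)\ge\psi_m:=f_m^{(i')}(\underline x;\,z_1,\dots,z_m,\underline x_{m+1},\dots,\underline x_n).$$

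The quantities $\varphi_m$ and $\psi_m$ are continuous functions of the $\varepsilon_j$ with $j\le m$, and do not depend on the others. Suppose the $\varepsilon_j$ with $j<m$ are set to zero while $\varepsilon_m>0$. Then (3.1), (3.2) and strict diagonal isotonicity give

$$\varphi_m<0\le\psi_m\quad\text{if }m\in I_+,\qquad \varphi_m\le0<\psi_m\quad\text{if }m\in I_-.$$

Now start with all $\varepsilon_j=0$ and make them positive one at a time, in decreasing order of the index. Making $\varepsilon_m$ positive produces the inequality $\varphi_m<\psi_m$. We take it so small that the inequalities $\varphi_j<\psi_j$ already obtained for $j>m$ persist. At the end, $F_m(y)<F_m(z)$ for all $m\in I$. This contradicts Lemma 1(a).

Thus $v'=u'=:s$, and $s\in S\cap[v,u]$ by Lemma 5. Since $R'$ is a limit of shifts of $R$, the original run $R$ has the following property: for all $\varepsilon>0$ and $L>0$ there is $p_0<-L$ such that

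$$\|x^p-s\|_\infty\le\varepsilon\qquad(p_0-B\le p\le p_0). \tag{3.3}$$

*Step 3. We have $u=s=v$.*

Suppose $M=\{m:u_m>s_m\}$ is nonempty. Choose $\varepsilon>0$ with $s_m+\varepsilon<u_m$ on $M$. By Lemma 5, there is $L$ such that for each $m\in M$ the run $R$ computes a local solution greater than $s_m+\varepsilon$ at some step $p\ge-L$. Take $p_0$ as in (3.3), and put

$$c=s+\varepsilon\sum_{m\in M}e^m .$$

Outside $M$ all values are at most $s_m$, so $x^p\le c$ for $p_0-B\le p\le p_0$.

Apply Lemma 3(a) to the steps $p_0,\dots,-1$. We have $c'\le u$, with $c'_m>c_m$ on $M$ and $c'_m=s_m$ outside $M$. We obtain $y\in[s,u]$ that equals $s$ outside $M$ and satisfies

$$y_m>s_m,\qquad F_m(y)<0\le F_m(s)\qquad(m\in M).$$

This contradicts Lemma 1(a). Hence $u=s$.

Finally, suppose $M=\{m:v_m<s_m\}$ is nonempty. On this set $s_m>0$, so $F_m(s)=0$. The same argument with $c=s-\varepsilon\sum_{m\in M}e^m$ and Lemma 3(b) gives $z\in[v,s]$ that equals $s$ outside $M$, with $z_m<s_m$ and $F_m(s)<F_m(z)$ on $M$. This again contradicts Lemma 1(a). ∎

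## 4. CONVERGENCE ANALYSIS OF THE METHOD

We begin with starting vectors that lie below a feasible point. The choice $z=0$ is always allowed in the following theorem.

**Theorem 1.** *Assume (A). Let $z\in D_-$ and $w\in D$ with $z\le w$, and let $a$ and $b$ be the least and the greatest solution of (1.1) in $[z,w]$. Fix $B,\delta,\Omega$. Every run with starting vectors in $[z,w]$ is well defined and has its values in $[z,w]$. Moreover, the following limits hold uniformly over all these runs.*

(a) *$\operatorname{dist}(x^p,[a,b])\to0$. In particular, $x^p\to a$ if $a=b$.*

(b) *If $\Omega<1$ and $F$ is a $P_0$-function on $[a,b]$, then*

$$\operatorname{dist}(x^p,S\cap[a,b])\to0,\qquad \operatorname{res}(x^p)\to0,\qquad x^p-x^{p-1}\to0 .$$

**Proof.** Suppose the data $\xi,\eta$ of (2.1) lie in $[z,w]$. Then $f_m^{(i)}(\xi;\eta[m:w_m])\ge F_m(w)\ge0$, so the local solution $t$ exists and $t\le w_m$. If $t<z_m$, then $z_m>0$ and, by Lemma 2(b), $F_m(z)>0$. This is excluded by $z\in D_-$. All other quantities are convex combinations, so the first assertion follows by induction.

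Take any sequence of such runs and any indices $p_k\to\infty$. By Lemma 4, a subsequence of the shifted runs converges to a backward run with values in $[z,w]$. By Lemma 5, its envelopes satisfy $v\in D\cap[z,w]$ and $u\in D_-\cap[z,w]$. Lemma 1(c) gives $a\le v\le u\le b$. Along the subsequence, the iterate of the $k$th run with index $p_k$ therefore tends to a point of $[a,b]$. Since the runs and the indices were arbitrary, this proves (a), including uniformity.

Under the hypotheses of (b), Lemma 6 shows that the limit backward run is constant and equal to a solution in $[a,b]$. Along the subsequence, the iterates with indices $p_k$ and $p_k-1$ both tend to this solution. This proves (b) in the same way. ∎

The next theorem needs no feasible upper bound, and it gives convergence of the whole sequence in the irreducible case.

**Theorem 2.** *Assume (A), let $F$ be a $P_0$-function on $\mathbb R^n_+$, and let $\Omega<1$. Then every bounded run satisfies*

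$$\operatorname{dist}(x^p,S)\to0,\qquad\operatorname{res}(x^p)\to0,\qquad x^p-x^{p-1}\to0 .$$

*If $F$ is also irreducible, then $x^p$ converges to a solution of (1.1).*

**Proof.** By Lemmas 4 and 6, any sequence of shifts of the run to indices $p_k\to\infty$ has a subsequence converging to a constant solution. This proves the first assertion.

Let $F$ be irreducible. Let $K\subseteq S$ be the compact set of accumulation points of $\{x^p\}$, and put $u=\sup K$. For each $m$ there is $s'\in K$ with $s'_m=u_m$, and then $F_m(u)\le F_m(s')$. Hence $u\in D_-$. Suppose that some $s\in K$ differs from $u$.

First let $s<u$. Choose $\varepsilon>0$ with $c:=s+\varepsilon e<u$. Since $x^p-x^{p-1}\to0$, there is $p_0$ with $x^p\le c$ for $p_0-B\le p\le p_0$. In each coordinate $m$, some later iterate exceeds $c_m$, and hence so does some local solution computed at a step $p\ge p_0$. For large $p_1$, Lemma 3(a) yields $y>c$ with $F(y)<0\le F(s)$. This contradicts Lemma 1(a).

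In the remaining case, $I=\{m:s_m<u_m\}$ is neither empty nor $N$. On $I$ we have $F_m(u)\le0\le F_m(s)$. Outside $I$ we have $F_m(u)\le F_m(s)$, with at least one strict inequality by irreducibility. Among all $y\ge u$ with $F(y)\le F(s)$, choose one for which

$$M=\{m:F_m(y)<F_m(s)\}$$

has the most elements. Then $M\ne\emptyset$.

If $M\ne N$, increase the components $y_m$, $m\in M$, slightly. The strict inequalities on $M$ persist, and no $F_j$ with $j\notin M$ increases. By irreducibility one of these $F_j$ decreases, which enlarges $M$. Therefore $M=N$. Lemma 1(a) now gives $y\le s$, contrary to $y\ge u\ge s$ and $u\neq s$.

Thus $K=\{u\}$. ∎

To obtain boundedness from arbitrary starting vectors, we use two conditions on the scalar subproblems. They are required for all $i$ and $m\in J_i$.

**(E1)** For all $x,y\in\mathbb R^n_+$ there is $t\ge0$ with $f_m^{(i)}(x;y[m:t])\ge0$.

**(E2)** The functions $t\mapsto f_m^{(i)}(x;y[m:t])$, with $x,y\in\mathbb R^n_+$, are uniformly equicontinuous on each bounded interval.

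**Theorem 3.** *Assume (A), (E1) and (E2). Let $F$ be a $P_0$-function on $\mathbb R^n_+$, and suppose $F(w)>0$ for some $w\ge0$. Then every run is well defined and bounded. If $\Omega<1$, the conclusions of Theorem 2 therefore hold for all nonnegative starting vectors.*

**Proof.** The run is well defined by (E1). By continuity we may assume $w>0$. Put $\gamma=\min_mF_m(w)>0$. Let $u_m\in[0,\infty]$ be the upper limit, as $p\to\infty$, of the local solutions in coordinate $m$. By (2.2) and (2.3), $\limsup_p x_m^p\le u_m$. It suffices to show that $U=\{m:u_m=\infty\}$ is empty. Suppose it is not.

By (E2), we can choose $\varepsilon\in(0,1]$ with $2\varepsilon\le\min_mw_m$ and with the following property. For $m\notin U$, each function in (E2) changes by less than $\gamma$ between any two points of $[0,u_m+1]$ at distance at most $2\varepsilon$.

Choose $p_0\ge0$ so that, for $m\notin U$, all values in coordinate $m$ with index $p\ge p_0-B$ are at most $u_m+\varepsilon$. Then choose $p_1$ so large that the steps $p_0,\dots,p_1$ produce

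- for each $m\notin U$, a local solution $t_m\ge u_m-\varepsilon$;
- for each $m\in U$, a local solution exceeding $w_m$ and $x_m^{p_0-B},\dots,x_m^{p_0}$.

For $m\notin U$ put $y_m=u_m+\varepsilon$. For $m\in U$ let $y_m$ be the largest local solution in coordinate $m$ in these steps. All data $\xi,\eta$ used in these steps are at most $y$.

For $m\in U$, Lemma 2(a) with $t=y_m$ gives $F_m(y)\le0$. If $m\notin U$ and $y_m>w_m$, then $u_m>\varepsilon$, so $t_m>0$. For the processor $i$ that computed $t_m$, the choice of $\varepsilon$ and Lemma 2(a) give

$$F_m(y)<f_m^{(i)}(y;y[m:t_m])+\gamma\le\gamma .$$

Hence $F_m(y)<F_m(w)$ whenever $y_m>w_m$. Lemma 1(a) implies $y\le w$, which is false on $U$. ∎

Our last theorem shows that the $P_0$-property is also necessary. For $q\in\mathbb R^n$, we apply the method to $F-q$ with the splittings $f^{(i)}-q$, and write $\operatorname{res}_q$ for the corresponding residual.

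**Theorem 4.** *Assume (A), and suppose that for each $q\in\mathbb R^n$ there is $x\ge0$ with $F(x)\ge q$. Fix $r\in[0,1]$, $\omega\in(0,1)$ and multisplitting weights. The following statements are equivalent.*

(i) *$F$ is a $P_0$-function on $\mathbb R^n_+$.*

(ii) *For every $q$, every run with $\Omega<1$ satisfies $\operatorname{res}_q(x^p)\to0$.*

(iii) *For every $q$, the synchronous NMAOR$(r,\omega)$-method satisfies $\operatorname{res}_q(x^p)\to0$, uniformly for $x^0$ in any bounded subset of $\mathbb R^n_+$.*

**Proof.** We first note that for all $q$ and all $y\ge0$ there is $w\ge y$ with $F(w)\ge q$. Indeed, choose $q'\ge q$ with $q'_m>\max_{0\le t\le y_m}F_m(te^m)$ for all $m$, and take $w\ge0$ with $F(w)\ge q'$. Since $F_m(w)\le F_m(w_me^m)$, we must have $w_m>y_m$. Thus all runs are well defined, and Theorem 1 with $z=0$ shows that (i) implies (ii) and (iii).

Suppose (i) fails. Take $z\le y$ from Lemma 1(b), and let $I=\{m:z_m<y_m\}$. Outside $I$, the Z-property gives $F_m(y)\le F_m(z)$.

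To disprove (iii), put $q=F(z)$, and choose $w\ge y$ with $F(w)\ge q$. Let $T$ be one step of the NMAOR$(r,\omega)$-method on $[0,w]$. It is continuous, because each local solution is the unique solution of the closed conditions (2.1) in a compact interval. Since $F(y)\le q=F(z)$, Theorem 1 shows that $T$ fixes $z$ and maps each of $[z,w]$ and $[y,w]$ into itself.

Fix $p$, and consider the path

$$x(\lambda)=T^p\bigl(z+\lambda(y-z)\bigr),\qquad0\le\lambda\le1 .$$

It satisfies $x(0)=z$ and $x(1)\ge y$. Outside $I$ we have $x_j(\lambda)\ge z_j=y_j$ for all $\lambda$. At the least $\lambda$ with $x(\lambda)\ge y$, there must therefore be an index $m\in I$ with $x_m(\lambda)=y_m$. For this index, $F_m(x(\lambda))\le F_m(y)<q_m$. Hence

$$\operatorname{res}_q(x(\lambda))\ge\min_{m\in I}\bigl(q_m-F_m(y)\bigr)>0 .$$

The bound is independent of $p$, and the starting vector lies in $[z,y]$. So (iii) fails.

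To disprove (ii), increase the $z_m$, $m\in I$, slightly so that they are positive and all strict inequalities persist. Choose $q$ with

$$F_m(y)<q_m<F_m(z)\quad(m\in I),\qquad q_j=F_j(z)\quad(j\notin I).$$

Use the parameter value $r=0$, and assign each coordinate $m$ to one processor $i$ with $m\in J_i$, giving the others weight zero. Reading $y$ produces local solutions $t_m^+>y_m$ for $m\in I$. Reading $z$ produces $t_m^-<z_m$ for $m\in I$, and $z_j$ for $j\notin I$.

Take $B=1$, $x^{-1}=y$ and $x^0=z$, and let every processor read $x^{p-1}$ at step $p$. For $m\in I$ use the weights

$$\theta_m^p=\frac{y_m-z_m}{t_m^+-z_m}\quad(p\text{ even}),\qquad \theta_m^p=\frac{y_m-z_m}{y_m-t_m^-}\quad(p\text{ odd}).$$

These lie in $(0,1)$. Outside $I$ use the weight $0$ for even $p$ and $1/2$ for odd $p$. Then (2.3) holds with some $\delta>0$ and $\Omega<1$, and the iterates alternate between $z$ and $y$. Since $\operatorname{res}_q(y)>0$, statement (ii) fails. ∎

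## 5. SOME REMARKS

**Remark 1.** Theorem 1(a) contains the known convergence statements. If $x^0=w\in D$, take for $z$ the greatest solution in $[0,w]$. Then $a=b=z$, which gives parts (b)–(d) of [3, Theorem 1]. If $F$ is a surjective M-function on $\mathbb R^n$, the solution is unique, and $w=F^{-1}(\max\{F(x^0),0\})$ is a feasible point above $x^0$. This gives [3, Theorem 3]. The enclosure in Theorem 1(a) is of the classical type [5–7]. The contribution of this paper is Theorem 1(b) and Theorems 2–4.

**Remark 2.** Every continuous Z-function that is a $P_0$-function on $\mathbb R^n_+$ has a splitting that satisfies (A) and (E1), namely

$$f(x;y)=F(y)+y-x .$$

Conditions (A), (E1) and (E2) all hold for $f(x;y)=\Phi(y)-H(x)$ if $H$ is continuous and isotone and each $\Phi_m$ is a continuous, strictly increasing, unbounded function of $y_m$ alone.

**Remark 3.** If a Z-function is not a $P_0$-function, Lemma 1(b) gives $z\le y$ with $F(y)\le F(z)$ and $F(y)\ne F(z)$. The results therefore apply to the continuous $M_0$-functions of [17], whose definition excludes such pairs. They also apply to every continuous Z-function for which $\sum_mF_m$ is isotone. This includes the flow balances

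$$F_m(x)=g_m(x_m)+\sum_{j\ne m}\bigl[h_{mj}(x_m,x_j)-h_{jm}(x_j,x_m)\bigr],$$

where all functions are continuous, $g_m$ is nondecreasing, and $h_{mj}$ is nondecreasing in its first and nonincreasing in its second argument. The flows need not depend only on the differences $x_m-x_j$.

**Remark 4.** The first assertion of Theorem 2 remains true for inexact local solutions $t\ge0$, provided the values stay bounded and the errors $\min\{t,f_m^{(i)}(\xi;\eta[m:t])\}$ tend to zero as $p\to\infty$. Indeed, the limit backward runs are then exact. The errors need not be summable.

**Remark 5.** The uniformity in Theorem 1 comes from compactness. We obtain no explicit rate of convergence.

## 6. EXAMPLES

In the following examples the iterates are known in closed form. We use the synchronous method with $\alpha=1$, $r=0$ and $f_m(x;y)=F_m(x[m:y_m])$. Assumption (A) holds in each case.

**Example 1 (the hypotheses of [3, Theorem 1] do not suffice for infeasible starting vectors).** Let $n=4$, with indices taken modulo 4, and let $\kappa(t)=\max\{-1,\min\{t,1\}\}$. Put

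$$F_m(x)=x_m-2-\sqrt3\,\kappa(x_{m+1}-2).$$

The point $4e$ is feasible. For $\omega=1/2$, the addition formula for the cosine shows that

$$x_m^p=2+\cos\Bigl(\frac{\pi p}3+\frac{\pi m}2\Bigr)$$

is a run in $[0,4e]$. It has period six and never approaches $S$.

**Example 2 (the restriction $\Omega<1$ is needed).** The mapping $F(x)=(x_1-x_2,\;x_2-x_1)^T$ is an irreducible $P_0$-function, and $e\in D$. For $\omega=1$ and $x^0=(1,0)^T$, the iterates alternate between $(1,0)^T$ and $(0,1)^T$.

**Example 3 (without irreducibility the iterates need not converge).** Put $\beta_p=\sin\log(p+1)$ and $\gamma_p=\beta_{p+1}-\beta_p$. Then $|\gamma_p|<1$, $\gamma_p\to0$ and $\gamma_p-\gamma_{p+1}=O(p^{-2})$. Hence there are continuous nondecreasing functions $g_\pm$ on $\mathbb R$ that vanish on $(-\infty,0]$ and satisfy

$$g_\pm(2^{-p})=\sum_{k\ge p}\max\{\pm(\gamma_k-\gamma_{k+1}),0\}\qquad(p\ge0).$$

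In particular, $g_+(2^{-p})-g_-(2^{-p})=\gamma_p$. Define

$$F(x)=\begin{pmatrix}x_1-1\\ x_2-1\\ x_3-x_4-g_+(x_1-1)+g_-(1-x_2)\\ x_4-x_3+\max\{x_4-10,0\}\end{pmatrix}.$$

This is a Z-function. It is also a $P_0$-function. If $y$ and $z$ differ in one of the first two coordinates, that coordinate serves as the index $m$ in the definition. Otherwise $(y-z)^T(F(y)-F(z))\ge0$.

With $G=g_+(1)$, the point $w=(2,2,10+2G,10+G)^T$ is feasible. Take $\omega=1/2$ and $x^0=(2,0,5,5)^T\le w$. Induction gives

$$x_1^p=1+2^{-p},\qquad x_2^p=1-2^{-p},\qquad x_3^{p+1}=5+\frac{\beta_p}4+\frac{\gamma_p}2,\qquad x_4^{p+1}=5+\frac{\beta_p}4 .$$

The accumulation points fill the segment $\{(1,1,t,t)^T:|t-5|\le1/4\}$. All of them are solutions, as Theorem 1(b) asserts, but the sequence does not converge. Thus convergence to the solution set cannot be strengthened to convergence to a point in that theorem.

The iteration map of this example is not nonexpansive on $[0,w]$ in any norm. If it were, the distance from $x^p$ to an accumulation point, which is a fixed point, would decrease to zero. Hence Theorem 1(b) covers iterations to which the theory of nonexpansive maps does not apply.

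## REFERENCES

1. J.J. Moré, Classes of functions and feasibility conditions in nonlinear complementarity problems, *Math. Programming* **6**, 327–338 (1974).
2. A. Tamir, Minimality and complementarity properties associated with Z-functions and M-functions, *Math. Programming* **7**, 17–31 (1974).
3. Z.-Z. Bai, The monotone convergence of a class of parallel nonlinear relaxation methods for nonlinear complementarity problems, *Computers Math. Applic.* **31** (12), 17–33 (1996).
4. A. Frommer, Parallel nonlinear multisplitting methods, *Numer. Math.* **56**, 269–282 (1989).
5. W.C. Rheinboldt, On M-functions and their application to nonlinear Gauss–Seidel iterations and to network flows, *J. Math. Anal. Appl.* **32**, 274–307 (1970).
6. D.P. Bertsekas, Distributed asynchronous computation of fixed points, *Math. Programming* **27**, 107–120 (1983).
7. D. El Baz, M-functions and parallel asynchronous algorithms, *SIAM J. Numer. Anal.* **27**, 136–140 (1990).
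8. Z.-Z. Bai, Asynchronous parallel nonlinear multisplitting relaxation methods for large sparse nonlinear complementarity problems, *Appl. Math. Comput.* **92**, 85–100 (1998).
9. B. Lubachevsky and D. Mitra, A chaotic asynchronous algorithm for computing the fixed point of a nonnegative matrix of unit spectral radius, *J. ACM* **33**, 130–150 (1986).
10. D.P. Bertsekas and D. El Baz, Distributed asynchronous relaxation methods for convex network flow problems, *SIAM J. Control Optim.* **25**, 74–85 (1987).
11. S. Ishikawa, Fixed points and iteration of a nonexpansive mapping in a Banach space, *Proc. Amer. Math. Soc.* **59**, 65–71 (1976).
12. P. Tseng, D.P. Bertsekas and J.N. Tsitsiklis, Partially asynchronous, parallel algorithms for network flow and other problems, *SIAM J. Control Optim.* **28**, 678–710 (1990).
13. M.W. Hirsch and H.L. Smith, Monotone dynamical systems, in *Handbook of Differential Equations: Ordinary Differential Equations*, Vol. II, Elsevier (2005).
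14. F. Facchinei and J.-S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*, Springer (2003).
15. J.-F. Jiang, On the global stability of cooperative systems, *Bull. London Math. Soc.* **26**, 455–458 (1994).
16. J.J. Moré and W.C. Rheinboldt, On P- and S-functions and related classes of n-dimensional nonlinear mappings, *Linear Algebra Appl.* **6**, 45–68 (1973).
17. A. Galichon, L. Samuelson and L. Vernet, Monotone comparative statics for equilibrium problems, arXiv:2207.06731 (2022).
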